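\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\varepsilon}
\newcommand{\TT}{{\bf T_2}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}

\title[Talagrand's inequality uniformly in time]{Talagrand's transportation inequality uniformly in time for SPDEs with superlinear monotone drifts and degenerate additive noise}
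\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}
We consider monotone stochastic partial differential equations (SPDEs) with additive Wiener noise whose drift is uniformly monotone, with a modulus $\varphi$ such that $1/\varphi$ is integrable at infinity. If $\log_+(1/\varphi)$ is integrable at zero, we prove that the law of the solution satisfies $\TT(C)$ for the uniform metric with a constant independent of the time horizon. The noise may be arbitrarily degenerate, and the equation need not mix exponentially. In particular, the invariant measures of the stochastic porous media and $p$-Laplace ($p>2$) equations satisfy $\TT(C)$ and the Poincar\'e inequality for every additive trace-class noise. Without the condition at zero the constant is $O(\log^2T)$, and examples show that it can be at least of order $\log T$. The corresponding uniform statement for the log-Sobolev inequality on path space is false.

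\vskip0.3cm
\noindent{\bf Keywords} Stochastic partial differential equation, Transportation inequality, Invariant measure, Degenerate noise, Malliavin calculus.

\vskip0.3cm
\noindent{\bf Mathematics Subject Classification (2020)} 60E15; 60H15; 60H07.

\section{Introduction}

Let $(E,d)$ be a Polish space. For Borel probability measures $\mu,\nu$ on $E$, put
\[
W_2(\nu,\mu)=\inf_\pi\Big(\int d(x,y)^2\,\pi(dx,dy)\Big)^{1/2},\qquad
H(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu .
\]
Here $\pi$ runs over the couplings of $\nu$ and $\mu$, and $H(\nu|\mu)=+\infty$ unless $\nu\ll\mu$.

\begin{definition}
We write $\mu\in\TT(C)$ if $W_2(\nu,\mu)^2\le 2C\,H(\nu|\mu)$ for every $\nu$.
\end{definition}

This inequality goes back to Talagrand \cite{Tal}. It follows from the log-Sobolev inequality and implies the Poincar\'e inequality \cite{OV,BGL}, and it is equivalent to dimension-free Gaussian concentration \cite{Goz}.

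For the law of a stochastic evolution on $[0,T]$, the inequality says something about equilibrium only if $C$ stays bounded as $T\to\infty$. Such bounds are known for strictly dissipative equations, whose solutions approach each other exponentially fast. See H. Djellout, A. Guillin and L. Wu \cite{DGW} for diffusions, L. Wu and Z. Zhang \cite{WuZ} for SPDEs, and S. Shang and T. Zhang \cite{SZ} for multiplicative space-time white noise. Strict dissipativity has been relaxed for diffusions in \cite{Mon1,Mon2,Lan}, in settings where exponential Wasserstein contraction still holds. For gradient drifts with isotropic noise the invariant measure is explicit, and uniform convexity of the potential suffices, by results of E. Milman and S. Sodin \cite{MS} and of P. Cattiaux and A. Guillin \cite{CG14}.

R. Li and X. Wang \cite{LW} studied $\TT(C)$ on path space for monotone SPDEs, among them the porous media and $p$-Laplace equations. These two equations are not strictly dissipative. In general their solutions approach each other only at an algebraic rate \cite{DRRW,BT}. F.-Y. Wang \cite{W07,W15} obtained Harnack inequalities and exponential convergence for them, under a non-degeneracy assumption on the noise. For a general additive noise $B\,dW$, the Girsanov coupling of \cite{DGW,LW} gives $C=\|B\|^2T$.\footnote{The constant printed in \cite[Theorem 2.1]{LW} does not depend on $T$ when the monotonicity constant $K_2$ vanishes. A factor $T$ is missing there from the Cauchy--Schwarz estimate of the Girsanov drift. Indeed, real Brownian motion satisfies the hypotheses with $K_2=0$, and its best constant is $T$.}

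We show that, for additive noise, neither strict dissipativity nor non-degeneracy is needed for a bounded constant. For instance, suppose that the drift satisfies the usual variational conditions and
\begin{equation}\label{power}
{}_{V^*}\langle A(u)-A(v),u-v\rangle_V\le-\delta\|u-v\|_H^{m+1},\qquad m>1,\ \delta>0 .
\end{equation}
Then the law of the solution satisfies $\TT(C)$ on $C([0,T];H)$ with
\[
C=K_m\big(\|B\|^2/\delta\big)^{2/(m+1)},
\]
for every $T$ and every initial point. Here $\|B\|$ is the operator norm and $K_m$ depends only on $m$. The inequality passes to the whole time axis and to the invariant measure. To our knowledge, even the Poincar\'e inequality for the invariant measure is new at this level of generality.

Under \eqref{power} the Girsanov coupling gives a uniform bound of the form $W_2^2\le CH^{2/(m+1)}$, so the difficulty lies at small entropy. There one has to control the linearized equation, which need not contract. Nor can one pass through the log-Sobolev inequality, for which the statement above is false (Proposition \ref{noLSI}). Our method is to damp the linearized equation artificially in the directions of the noise. We split the resulting error according to the dyadic age of the noise on which it depends, and integrate each piece by parts on Wiener space. This replaces the derivative of a difference of two solutions by the difference itself, and differences are what \eqref{power} controls.

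In Sect.~2 we state and prove the main theorem. In Sect.~3 we examine its sharpness and apply it to the porous media and $p$-Laplace equations.

\section{Time-uniform transportation cost inequalities for SPDEs with monotone drifts}

\subsection{SPDEs with uniformly monotone drifts}

Let $V\subset H\subset V^*$ be a Gelfand triple, with $H$ a separable Hilbert space and $V$ a separable reflexive Banach space. Let $W$ be a cylindrical Wiener process on a separable Hilbert space $U$. Given $A:V\to V^*$ and a Hilbert--Schmidt operator $B:U\to H$, we consider
\begin{equation}\label{spde}
dX_t=A(X_t)\,dt+B\,dW_t,\qquad X_0=x\in H .
\end{equation}
We denote by $b$ the operator norm of $B$ and discard the trivial case $b=0$. We assume the following for all $u,v,w\in V$, with some constants $\alpha>1$ and $\theta,M>0$.
\begin{itemize}
\item[{\bf (H1)}] Hemicontinuity: $\lambda\mapsto{}_{V^*}\langle A(u+\lambda v),w\rangle_V$ is continuous on $\R$.
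\item[{\bf (H2)}] Uniform monotonicity:
\[
{}_{V^*}\langle A(u)-A(v),u-v\rangle_V\le-\varphi(\|u-v\|_H)\,\|u-v\|_H ,
\]
where $\varphi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, $\varphi(0)=0$, and $\int_r^\infty ds/\varphi(s)<\infty$ for some $r$.
\item[{\bf (H3)}] Coercivity: ${}_{V^*}\langle A(v),v\rangle_V\le M(1+\|v\|_H^2)-\theta\|v\|_V^\alpha$.
\item[{\bf (H4)}] Growth: $\|A(v)\|_{V^*}\le M(1+\|v\|_V^{\alpha-1})$.
\end{itemize}
The function $\varphi$ is allowed to vanish near $0$. By \cite[Theorem 4.2.4]{PR}, equation \eqref{spde} has a unique variational solution, continuous in $H$. We write $P^x$ for its law.

With the convention $1/0=\infty$, define
\[
\e(t)=\inf\Big\{r>0:\int_r^\infty\frac{ds}{\varphi(s)}\le t\Big\}<\infty,\qquad t>0 .
\]

\begin{lemma}\label{ode}
If $\rho\ge0$, $\rho^2$ is absolutely continuous and $(\rho^2)'\le-2\varphi(\rho)\rho$ a.e., then $\rho(t)\le\e(t)$ for $t>0$. In particular, two solutions of \eqref{spde} driven by the same noise are within distance $\e(t)$ at time $t$, whatever their initial points.
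\end{lemma}

\begin{proof}
Otherwise $\rho(t)>r$ for some $r>0$ with $\int_r^\infty ds/\varphi\le t$. Then $\rho>r$ and $\rho'\le-\varphi(\rho)$ on $[0,t]$. This gives $t\le\int_{\rho(t)}^{\rho(0)}ds/\varphi<t$, which is absurd. The last assertion follows from It\^o's formula and {\bf (H2)}.
\end{proof}

\subsection{$\TT(C)$ uniformly in time}

Throughout, $K$ denotes a universal constant whose value may change from line to line.

\begin{theorem}\label{main}
Assume {\bf (H1)}--{\bf (H4)}. For $T,\tau>0$ put
\begin{equation}\label{ell}
\ell=b\sqrt\tau+\sum_{j\ge0:\ 2^j\tau\le T}\e(2^j\tau).
\end{equation}
Then, for every $x\in H$, $P^x\in\TT(K\ell^2)$ on $C([0,T];H)$ with respect to the uniform metric. In particular, $P^x\in\TT(C)$ with the following constants.
\begin{enumerate}
\item[(i)] If
\begin{equation}\label{dini}
\int_0^1\log_+\frac1{\varphi(r)}\,dr<\infty,
\end{equation}
one can take $C=C_*(b,\varphi)$, independent of $T$ and $x$.
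\item[(ii)] If $\varphi(r)=\delta r^m$ with $m>1$, one can take $C=K_m(b^2/\delta)^{2/(m+1)}$.
\item[(iii)] In all cases one can take $C=K\big(b+\e(1)\log(2+T)\big)^2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Assume {\bf (H1)}--{\bf (H4)} and \eqref{dini}, and let $C_*$ be as in {\rm(i)} or {\rm(ii)}.
\begin{enumerate}
\item[(a)] Equation \eqref{spde} has a unique invariant probability measure $\mu$, and $\mu\in\TT(C_*)$ on $H$. Moreover $\Var_\mu(f)\le C_*\int\|\nabla f\|_H^2\,d\mu$ for every cylindrical $f$ of class $C_b^\infty$.
\item[(b)] For every $x\in H$ and every probability measure $Q$ on $C([0,\infty);H)$, there is a coupling $(Y,X)$ of $Q$ and $P^x$ such that
\[
\E\sup_{t\ge0}\|Y_t-X_t\|_H^2\le2C_*H(Q|P^x).
\]
\end{enumerate}
\end{corollary}

We first prove a Poincar\'e inequality for smooth equations in finite dimensions. This is the main step. We then upgrade it to $\TT$ and pass to the limit.

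\subsection{A Poincar\'e inequality on path space}

In this subsection $H$ and $U$ are Euclidean spaces, and $A$ is a smooth map which satisfies {\bf (H2)} and has polynomial growth together with all its derivatives. In particular $\langle\nabla A(x)\xi,\xi\rangle\le0$. Fix $0=t_0<t_1<\dots<t_k=T$ and $f\in C_b^\infty(H^k)$, and put
\[
F=f(X_{t_1},\dots,X_{t_k}),\qquad g_l=\nabla_lf(X_{t_1},\dots,X_{t_k}),\qquad G=\sum_{l=1}^k|g_l| .
\]

\begin{proposition}\label{poincare}
With $\ell$ as in \eqref{ell}, $\Var(F)\le K\ell^2\,\E G^2$.
\end{proposition}

Let $(\F_s)$ be the filtration of $W$, let $D$ be the Malliavin derivative, and write $D_h\Phi=\int_0^T\langle D_r\Phi,h_r\rangle\,dr$. We use the integration by parts formula \cite[Section 1.3]{Nu}
\begin{equation}\label{ibp}
\E D_h\Phi=\E\Big[\Phi\int_0^T\langle h,dW\rangle\Big].
\end{equation}
It holds for $\Phi\in\mathbb D^{1,2}$ and every adapted $h$ with $\E\int_0^T|h|^2<\infty$. The stochastic equations below have additive noise and smooth one-sided Lipschitz drifts with derivatives of polynomial growth. The derivatives of their solutions, with respect to the initial point or to the noise, therefore solve linear ordinary differential equations and have moments of all orders. This justifies the differentiations and shows that the stochastic integrals are martingales.

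\begin{proof}
\emph{Step 1. Martingale representation.}
Let $X^{s,y}$ be the solution started from $y$ at time $s$. For $s\in[t_i,t_{i+1})$ set
\[
u(s,x_1,\dots,x_i;y)=\E f\big(x_1,\dots,x_i,X^{s,y}_{t_{i+1}},\dots,X^{s,y}_{t_k}\big).
\]
Evaluating derivatives at $(s,X_{t_1},\dots,X_{t_i};X_s)$, define for $l\le i$
\[
p_s=\nabla_yu,\quad p^l_s=\nabla_{x_l}u,\quad q_s=(\partial_y\nabla_yu)B,\quad q^l_s=(\partial_y\nabla_{x_l}u)B,\quad v_s=B^*p_s .
\]
Let $J_{s,t}$ be the Jacobian of the flow along $X$, so that $\|J_{s,t}\|\le1$. Then
\[
p_s=\E\Big[\sum_{t_l>s}J_{s,t_l}^*g_l\,\Big|\,\F_s\Big],\qquad p^l_s=\E[g_l|\F_s]\quad(s\ge t_l),
\]
and we use these formulas also at $s=T$. By It\^o's formula,
\[
F=\E F+\int_0^T\langle v,dW\rangle,\qquad dp^l=q^l\,dW,\qquad dp=-\nabla A(X)^*p\,ds+q\,dW .
\]
The last equation holds between the times $t_l$, and $p_{t_l-}=p_{t_l}+p^l_{t_l}$. Between these times the drift of $|p|^2$ is at least $|q|^2$, where $|q|$ is the Hilbert--Schmidt norm. Moreover $p_T=0$, and both $|p_{t_l-}|$ and $|p_{t_l}|$ are at most $\E[G|\F_{t_l}]$. Hence, by Doob's inequality,
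\begin{align}
\E\int_0^T|q|^2ds&\le\sum_l\E\big(|p_{t_l-}|^2-|p_{t_l}|^2\big)\notag\\
&\le2\sum_l\E\big[|g_l|\,\E[G|\F_{t_l}]\big]\le4\,\E G^2 .\label{hess}
\end{align}
This is a path space form of the $\Gamma_2$ computation of Bakry and \'Emery \cite{BE}, with the Hessian term retained.

For $0\le c<d\le T$ put
\[
G_{c,d}=\sum_{c<t_l\le d}|g_l|,\qquad
\sigma_{c,d}^2=\E\int_c^d|v|^2ds,\qquad
\omega_{c,d}^2=\E\int_c^d|q|^2ds+\E G_{c,d}^2 .
\]
We have to bound $\sigma^2:=\sigma_{0,T}^2=\Var(F)$.

\medskip
\emph{Step 2. Damped perturbations.}
Let $\kappa=(16\ell)^{-2}$. For $c\in[0,T)$, let $Z^c$ solve on $[c,T]$
\[
dZ^c=\big[A(Z^c)+\kappa BB^*(X-Z^c)\big]ds+B\,dW,\qquad Z^c_c=x .
\]
Copies steered in this way are familiar from data assimilation \cite{AOT}, and the use of \eqref{ibp} with a control that stabilizes the linearized equation is in the spirit of \cite{HM}. Here, however, the feedback is weak and need not stabilize anything.

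Let $\xi^c$ and $\zeta^c$ solve on $[c,T]$, with value $0$ at time $c$,
\[
\dot\xi^c=\big(\nabla A(X)-\kappa BB^*\big)\xi^c+Bv,\qquad
\dot\zeta^c=\big(\nabla A(Z^c)-\kappa BB^*\big)\zeta^c+Bv .
\]
By uniqueness, $Z^0=X$ and $\zeta^0=\xi^0$. For $c<d\le T$ consider the adapted process
\[
h=h^{c,d}=(v-\kappa B^*\xi^c)\,{\bf 1}_{[c,d]} .
\]
On $[c,d]$ we have
\[
\kappa\frac{d}{ds}|\xi^c|^2\le2\kappa\langle v,B^*\xi^c\rangle-2\kappa^2|B^*\xi^c|^2\le|v|^2-|h|^2 .
\]
Consequently
\begin{equation}\label{energy}
\kappa\sup_{[c,d]}|\xi^c|^2\le\int_c^d|v|^2ds,\qquad \int_c^d|h|^2ds\le\int_c^d|v|^2ds .
\end{equation}
Now differentiate the equations of $X$ and $Z^{c'}$ in the direction $h$, and use that $h+\kappa B^*\xi^c=v$ on $[c,d]$. We find $D_hX=0$ on $[0,c]$, and
\begin{equation}\label{deriv}
D_hX=\xi^c\ \text{ on }[c,d],\qquad D_hZ^{c'}=\zeta^{c'}\ \text{ on }[c',d]\quad\text{for every }c'\in[c,d).
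\end{equation}
The point of the construction is that the last derivative does not depend on $c$.

We claim that
\begin{equation}\label{slow}
\E\Big(\int_c^d|D_hv_s|^2ds\Big)^{1/2}\le K\kappa^{-1/2}\sigma_{c,d}\,\omega_{c,d}.
\end{equation}
By the chain rule and the symmetry of the second derivatives of $u$,
\[
D_hv_s=q_s^*\xi^c_s+\sum_{c<t_l\le s}(q^l_s)^*\xi^c_{t_l},\qquad s\in[c,d).
\]
The first term obeys \eqref{slow}, by \eqref{energy} and the Cauchy--Schwarz inequality. The second term is the integrand of the continuous martingale
\[
N_s=\sum_{c<t_l\le s}\langle p^l_s-p^l_{t_l},\xi^c_{t_l}\rangle,\qquad s\in[c,d],
\]
which satisfies
\[
\sup_{[c,d]}|N|\le\sup_{[c,d]}|\xi^c|\,\Big(\sup_s\E[G_{c,d}|\F_s]+\sum_{c<t_l\le d}\E\big[|g_l|\,\big|\,\F_{t_l}\big]\Big).
\]
Each of the two terms in parentheses has $L^2$ norm at most $2\|G_{c,d}\|_2$. For the first this is Doob's inequality. For the second it follows by duality: its inner product with any $Y\ge0$ is at most $\E[G_{c,d}\sup_s\E[Y|\F_s]]$. The Burkholder--Davis--Gundy inequality $\E\langle N\rangle_d^{1/2}\le K\,\E\sup|N|$ and \eqref{energy} now give \eqref{slow}.

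Finally, apply \eqref{ibp} to $F$ and $h=h^{0,T}$. Its right side equals $\E\int_0^T\langle v,h\rangle ds$, while $|D_hF|\le G\sup|\xi^0|$. By \eqref{energy},
\begin{equation}\label{start}
\sigma^2\le\kappa^{-1/2}\sigma\|G\|_2+\kappa\,\E\int_0^T\langle v,B^*\zeta^0\rangle\,ds .
\end{equation}
It remains to estimate the last term.

\medskip
\emph{Step 3. Dyadic decomposition.}
Put $\tau_j=2^j\tau$ and $c_j(s)=\big((\lfloor s/\tau_j\rfloor-1)\tau_j\big)_+$. Since $c_j(s)=0$ for $s<2\tau_j$,
\begin{equation}\label{tele}
\zeta^0_s=\zeta^{c_0(s)}_s+\sum_{j\ge0:\ 2\tau_j\le s}\Big(\zeta_s^{c_{j+1}(s)}-\zeta_s^{c_j(s)}\Big).
\end{equation}
The homogeneous equation associated with $\zeta^c$ does not increase norms, and $s-c_0(s)\le2\tau$. Hence $|B^*\zeta^{c_0(s)}_s|\le b^2\int_{(s-2\tau)_+}^s|v_r|\,dr$. By Young's convolution inequality,
\begin{equation}\label{base}
\E\int_0^T\langle v_s,B^*\zeta^{c_0(s)}_s\rangle\,ds\le2\tau b^2\sigma^2 .
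\end{equation}

Next fix $j$ and a nonempty block $I=[i\tau_j,(i+1)\tau_j)\cap[0,T)$ with $i\ge2$. Let $d$ be its right endpoint. On $I$ the functions $c_j$ and $c_{j+1}$ take constant values
\[
c'=(i-1)\tau_j,\qquad c\in\{(i-2)\tau_j,\,(i-3)\tau_j\}.
\]
On $[c',T]$ the difference $\Delta=Z^c-Z^{c'}$ satisfies
\[
\frac12\frac{d}{ds}|\Delta|^2\le-\varphi(|\Delta|)|\Delta|-\kappa|B^*\Delta|^2 .
\]
Lemma \ref{ode} gives $|\Delta_{i\tau_j}|\le\e(\tau_j)$. Integrating the same inequality over $I$, we obtain the pathwise bound
\begin{equation}\label{chord}
\int_I|B^*\Delta|^2ds\le\kappa^{-1}\e(\tau_j)^2 .
\end{equation}
Apply \eqref{ibp} to $\Phi=\int_I\langle v,B^*\Delta\rangle\,ds$ and $h=h^{c,d}$. By \eqref{deriv}, $D_h\Delta=\zeta^c-\zeta^{c'}$ on $I$. Therefore
\begin{align}
\E\int_I\langle v,B^*(\zeta^c-\zeta^{c'})\rangle\,ds
&=\E\Big[\Phi\int_c^d\langle h,dW\rangle\Big]-\E\int_I\langle D_hv,B^*\Delta\rangle\,ds\notag\\
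&\le\e(\tau_j)\Big(\kappa^{-1/2}\sigma_{c,d}^2+K\kappa^{-1}\sigma_{c,d}\,\omega_{c,d}\Big),\label{block}
\end{align}
where we used \eqref{chord}, \eqref{energy} and \eqref{slow}.

\medskip
\emph{Step 4. Summation.}
For fixed $j$, each time lies in at most four of the intervals $(c,d]$ attached to the blocks $I$. Thus $\sum_I\sigma_{c,d}^2\le4\sigma^2$ and, by \eqref{hess}, $\sum_I\omega_{c,d}^2\le20\,\E G^2$. Sum \eqref{block} over the blocks, and then over the levels $j$ occurring in \eqref{tele}, for which $\sum_j\e(\tau_j)\le\ell$. Together with \eqref{start} and \eqref{base} this yields
\[
\sigma^2\le\big(\kappa^{-1/2}+K\ell\big)\sigma\|G\|_2+\big(2\kappa\tau b^2+4\kappa^{1/2}\ell\big)\sigma^2 .
\]
Since $\kappa=(16\ell)^{-2}$ and $\tau b^2\le\ell^2$, the last coefficient is less than $1/2$. As $\sigma$ is finite, $\sigma\le K\ell\|G\|_2$.
\end{proof}

\subsection{From the Poincar\'e inequality to $\TT(C)$}

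The next lemma combines the truncation idea of Cattiaux and Guillin \cite{CG06} with the Hamilton--Jacobi argument of Bobkov, Gentil and Ledoux \cite{BGL}. That $\TT$ follows from a log-Sobolev inequality restricted to semiconvex functions is due to Gozlan, Roberto and Samson \cite{GRS11,GRS14}. We give a complete proof of the statement we need.

\begin{lemma}\label{upgrade}
Let $\mu$ be a probability measure on a finite-dimensional normed space $E$, and let $L>0$. Assume:
\begin{enumerate}
\item[(1)] $\Var_\mu(f)\le L^2\int\|\nabla f\|_{E^*}^2\,d\mu$ for all $f\in C_b^\infty(E)$;
\item[(2)] whenever $\nu=e^f\mu$ is a probability measure with $f$ bounded, there is a coupling $(Y,Y')$ of $\nu$ and $\mu$ such that $\E(\|Y-Y'\|-L)_+^2\le2L^2H(\nu|\mu)$.
\end{enumerate}
Then $\mu\in\TT(KL^2)$.
\end{lemma}

\begin{proof}
Rescaling the norm, we assume $L=1$.

\emph{Step 1.} Let $f$ be bounded and Lipschitz with $\int e^fd\mu=1$, and put $\nu=e^f\mu$. Suppose that
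\begin{equation}\label{semi}
f(y)-f(z)\le\gamma(y)\|y-z\|+\tfrac1{32}\|y-z\|^2\qquad(y,z\in E),
\end{equation}
where $\gamma\ge0$ is bounded and upper semicontinuous. We show that, for a universal $K_0$,
\begin{equation}\label{rlsi}
H(\nu|\mu)\le K_0\,\mathcal I,\qquad \mathcal I:=\int\gamma^2d\nu .
\end{equation}
By \eqref{semi}, $\|\nabla f\|_{E^*}\le\gamma$ Lebesgue-a.e. Apply (1) to mollifications of $e^{f/2}$. Since $\gamma$ is upper semicontinuous, the limit gives $\Var_\mu(e^{f/2})\le\mathcal I/4$. As $\int e^{f/2}d\mu\in[0,1]$,
\[
\int(e^{f/2}-1)^2d\mu=2-2\int e^{f/2}d\mu\le2\Var_\mu(e^{f/2})\le\mathcal I/2 .
\]
Let $S=\{f>1\}$. On $S$ we have $e^f\le K(e^{f/2}-1)^2$, and outside $S$ we have $fe^f-e^f+1\le K(e^{f/2}-1)^2$. Hence
\begin{equation}\label{split}
\nu(S)\le K\mathcal I,\qquad H(\nu|\mu)=\int(fe^f-e^f+1)\,d\mu\le K\mathcal I+\int_Sf\,d\nu .
\end{equation}
Take the coupling in (2) and write $R=\|Y-Y'\|$. By \eqref{semi},
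\[
f(Y)\le f(Y')+8\gamma(Y)^2+\tfrac1{16}R^2 .
\]
Multiply by ${\bf 1}_S(Y)$ and take expectations. We have
\begin{align*}
\E[{\bf 1}_S(Y)f(Y')]&\le\nu(S)+\int_Sf\,d\mu\le\nu(S)+\frac12\int_Sf\,d\nu,\\
\E[{\bf 1}_S(Y)R^2]&\le2\nu(S)+4H(\nu|\mu).
\end{align*}
It follows that $\int_Sf\,d\nu\le3\nu(S)+16\mathcal I+\frac12H(\nu|\mu)$. With \eqref{split}, this proves \eqref{rlsi}.

\emph{Step 2.} For bounded Lipschitz $g$ and $t>0$, let
\[
g_t(y)=\sup_z\Big\{g(z)-\frac{\|y-z\|^2}{2t}\Big\},
\]
and let $R_t(y)$ be the largest distance from $y$ to a maximizer. The function $g_t$ is bounded and Lipschitz, and $t\mapsto g_t$ is continuous for the supremum norm. The function $R_t$ is bounded and upper semicontinuous. Using a farthest maximizer for $g_t(y)$ as a competitor, we get for $s>0$
\begin{equation}\label{hj}
g_t(y)-g_t(z)\le\frac{R_t(y)}t\|y-z\|+\frac{\|y-z\|^2}{2t},\qquad
g_{t+s}-g_t\ge\frac{sR_t^2}{2t(t+s)} .
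\end{equation}
Put $C=\max(16,2K_0)$. For $t\in[C/2,C)$ set
\[
a=1-t/C,\qquad \Lambda(t)=\frac1a\log\int e^{ag_t}d\mu,\qquad f=a\big(g_t-\Lambda(t)\big).
\]
The first inequality in \eqref{hj} gives \eqref{semi} with $\gamma=aR_t/t$. By the second one and Jensen's inequality, the lower right derivative of $\Lambda$ at $t$ is at least
\[
-\frac{H(\nu|\mu)}{Ca^2}+\int\frac{R_t^2}{2t^2}\,d\nu=\frac1{a^2}\Big(\frac{\mathcal I}2-\frac{H(\nu|\mu)}C\Big)\ge0 .
\]
So the continuous function $\Lambda$ is nondecreasing. Since $g\le g_{C/2}$,
\[
2\log\int e^{g/2}d\mu\le\Lambda(C/2)\le\lim_{t\uparrow C}\Lambda(t)=\int g_C\,d\mu .
\]
By the variational formula for the entropy, $\int g\,d\nu-\int g_C\,d\mu\le2H(\nu|\mu)$ for every probability measure $\nu$. By Kantorovich duality, the supremum of the left side over $g$ is $W_2(\nu,\mu)^2/(2C)$. Thus $\mu\in\TT(2C)$.
\end{proof}

\subsection{Proofs of the main results}

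We use that, on Polish spaces, $\TT(C)$ is preserved by $1$-Lipschitz maps and by weak limits \cite[Lemmas 2.1 and 2.2]{DGW}.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1. Smooth equations in finite dimensions.}
In the setting of Proposition \ref{poincare}, let $\mu$ be the law of $(X_{t_1},\dots,X_{t_k})$ on $H^k$ with the norm $\max_l|x_l|$. The proposition gives assumption (1) of Lemma \ref{upgrade} with $L=K\ell$, and we may take $L\ge\ell$.

For (2) we use the Girsanov coupling of \cite{DGW}. Given $\nu=e^f\mu$, let $d\mathbb Q=e^{f(X_{t_1},\dots,X_{t_k})}d\PP$. There is an adapted $h$ such that $\widetilde W=W-\int_0^\cdot h\,ds$ is a $\mathbb Q$-Wiener process and $\E^{\mathbb Q}\int_0^T|h|^2ds=2H(\nu|\mu)$. Let $\widetilde X$ solve \eqref{spde} with $\widetilde W$ in place of $W$. For $t\le T$, consider also the solution driven by $\widetilde W$ which agrees with $X$ at time $(t-\tau)_+$. At time $t$ it is within $b\int_{(t-\tau)_+}^t|h|\,ds$ of $X_t$, by monotonicity. It equals $\widetilde X_t$ if $t\le\tau$, and is within $\e(\tau)$ of $\widetilde X_t$ otherwise. Hence
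\[
\sup_{t\le T}|X_t-\widetilde X_t|\le\ell+\ell\Big(\int_0^T|h|^2ds\Big)^{1/2},
\]
which gives (2). Therefore $\mu\in\TT(K\ell^2)$.

\emph{Step 2. Continuous drifts in finite dimensions.}
Let $A$ be continuous, of polynomial growth, and satisfy {\bf (H2)}. Its convolution $A_\eta$ with a smooth probability density supported in the ball of radius $\eta$ satisfies {\bf (H2)} with the same $\varphi$, and falls under Step 1. By monotonicity the corresponding solution satisfies
\[
\sup_{t\le T}|X^\eta_t-X_t|\le\int_0^T|A_\eta(X_s)-A(X_s)|\,ds\longrightarrow0\quad\text{a.s.\ as }\eta\to0 .
\]
So the conclusion of Step 1 holds for $A$.

\emph{Step 3. Galerkin approximation.}
Let $X^n$ be the Galerkin approximations used in the proof of \cite[Theorem 4.2.4]{PR}. Their drifts are continuous, have polynomial growth and satisfy {\bf (H2)} with the same $\varphi$. Their noise coefficients have operator norm at most $b$. So Step 2 applies to them.

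That proof shows that, along a subsequence, $X^n\to X$ weakly in $L^\alpha([0,T]\times\Omega;V)$ and $A(X^n)\to A(X)$ weakly in the dual space, with $\sup_{n,t}\E\|X^n_t\|_H^2<\infty$. Testing the equations against basis vectors gives $X^n_t\to X_t$ weakly in $L^2(\Omega;H)$ for each $t$. By monotonicity,
\[
\E\int_0^t\langle A(X^n),X^n\rangle\,ds\le\E\int_0^t\Big(\langle A(X^n),X\rangle+\langle A(X),X^n-X\rangle\Big)ds,
\]
and the right side tends to $\E\int_0^t\langle A(X),X\rangle\,ds$. It\^o's formula then gives $\limsup_n\E\|X^n_t\|_H^2\le\E\|X_t\|_H^2$. Hence $X^n_t\to X_t$ strongly in $L^2(\Omega;H)$, and the law of $(X_{t_1},\dots,X_{t_k})$ satisfies $\TT(K\ell^2)$.

Piecewise linear interpolation, with value $x$ at time $0$, is $1$-Lipschitz from $H^k$ to $C([0,T];H)$. As the mesh tends to zero, the interpolated paths converge uniformly to $X$. Thus $P^x\in\TT(K\ell^2)$.

\emph{Step 4. The three cases.}
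Taking $\tau=1$ gives (iii). For (i) take $\tau=1$ again. If $\e(2^j)>r>0$, then $r<\e(1)$ and $2^j<\int_r^\infty ds/\varphi\le1+\e(1)/\varphi(r)$. Hence, by \eqref{dini},
\[
\sum_{j\ge0}\e(2^j)=\int_0^{\e(1)}\#\{j:\e(2^j)>r\}\,dr\le\int_0^{\e(1)}\Big[1+\log_2\Big(1+\frac{\e(1)}{\varphi(r)}\Big)\Big]dr<\infty .
\]
In case (ii), $\e(t)=((m-1)\delta t)^{-1/(m-1)}$. Choosing $\tau$ so that $b^2\tau=(b^2/\delta)^{2/(m+1)}$, we get
\[
\ell\le\Big(1+\frac{(m-1)^{-1/(m-1)}}{1-2^{-1/(m-1)}}\Big)\Big(\frac{b^2}\delta\Big)^{1/(m+1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Let $P_t(x,\cdot)$ be the law of $X_t$. As in \cite{DRRW}, Lemma \ref{ode} and the Markov property give $W_2(P_{t+s}(x,\cdot),P_t(y,\cdot))\le\e(t)$, and $\e(t)\to0$ under \eqref{dini}. So $P_t(x,\cdot)$ converges to a limit $\mu$ that does not depend on $x$. The semigroup is Feller, so $\mu$ is its unique invariant probability measure. Each $P_t(x,\cdot)$ satisfies $\TT(C_*)$, hence so does $\mu$. Its finite-dimensional projections then satisfy the Poincar\'e inequality with constant $C_*$ \cite{OV}.

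(b) Restriction to $[0,T]$ does not increase relative entropy. Take an optimal coupling of the restrictions of $Q$ and $P^x$, and extend it by conditional distributions to a coupling $\pi_T$ of $Q$ and $P^x$. The family $(\pi_T)$ is tight for the topology of locally uniform convergence. Any limit point as $T\to\infty$ has the required property, by lower semicontinuity and monotone convergence.
\end{proof}

\section{Sharpness and applications}

\subsection{A condition on $\varphi$ near zero is needed}

One might expect that monotonicity and strong confinement already give a bounded constant. The next result shows that the logarithm in Theorem \ref{main}(iii) cannot be removed.

\begin{proposition}\label{log}
There are a function $\varphi$ as in {\bf (H2)} and a constant $c>0$ with the following property. For every large $n$ there is a finite-dimensional equation satisfying {\bf (H1)}--{\bf (H4)} with this $\varphi$ and with $b\le1$, and an initial point $x$, such that $P^x\in\TT(C)$ on $[0,2^n]$ forces $C\ge cn$.
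\end{proposition}

\begin{proof}
Put $T=2^n$. Let $H_n\subset L^2(0,\infty)$ be the span of the functions $r\mapsto e^{-r/2^j}$, $1\le j\le n$. The operator $Sz=z'$ on $H_n$ satisfies $\langle Sz,z\rangle=-z(0)^2/2$ and $e^{tS}z=z(\cdot+t)$. Define
\[
\beta(r)=\frac1{3\sqrt n}\sum_{j=1}^n2^{-j}e^{-r/2^j}.
\]
The sum is at most $2\int_0^{1/2}e^{-r\lambda}d\lambda\le3/(1+r)$. So $|\beta'|\le\beta\le n^{-1/2}(1+r)^{-1}$, and $\|\beta\|\le n^{-1/2}$.

In any Euclidean space, let $\Pi$ be the projection onto the centered ball of radius $10$, and put $\Gamma(w)=|w-\Pi w|^2(w-\Pi w)$. On $H=H_n\times\mathbb C$, with a real Brownian motion $W$, consider
\begin{align*}
dz&=\big(Sz-\Gamma(z)\big)dt+\beta\,dW,& z_0&=0,\\
dy&=\Big(-\frac{|y|^2y}T+\frac{i\,z(0)\,y}{\sqrt T}-\Gamma(y)\Big)dt,& y_0&=1 .
\end{align*}
Without the terms $\Gamma$, the quadratic form of the Jacobian of the drift at a vector $(\hat z,\hat y)$ is at most
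\[
-\frac{\hat z(0)^2}2-\frac{|y|^2|\hat y|^2}T+\frac{|\hat z(0)|\,|y|\,|\hat y|}{\sqrt T}\le0 .
\]
Since $\Gamma(w)$ lies in the normal cone of the ball at $\Pi w$,
\[
\langle\Gamma(w)-\Gamma(w'),w-w'\rangle\ge\tfrac14\big|(w-\Pi w)-(w'-\Pi w')\big|^4\ge\tfrac14(|w-w'|-20)_+^4 .
\]
So {\bf (H2)} holds with $\varphi(r)=(r/2-20)_+^4/(4r)$. The other hypotheses hold with $\alpha=4$. The second equation has the solution
\[
y_t=(1+2t/T)^{-1/2}e^{i\vartheta_t},\qquad \vartheta_t=T^{-1/2}\int_0^tz_s(0)\,ds .
\]

Let $\bar z_t=\int_0^te^{(t-s)S}\beta\,dW_s$. For $t\le T$ and $n\ge2$, $\E\|\bar z_t\|^2\le n^{-1}\log(1+T)\le1$. By Hilbert's inequality for the kernel $1/(r+s)$, the covariance of $\bar z_t$ has operator norm at most $\pi^2/n$. Gaussian concentration gives $\PP(\|\bar z_t\|>6)\le e^{-25n/(2\pi^2)}$. For an integer $k$ and $t\in[k,k+1]$, an integration by parts gives
\[
\|\bar z_t\|\le\|\bar z_k\|+2n^{-1/2}\max_{s\in[k,k+1]}|W_s-W_k|,
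\]
and the last term exceeds $4$ with probability at most $2e^{-2n}$. By a union bound over $k<2^n$, with probability tending to one we have $\sup_{t\le T}\|\bar z_t\|\le10$, and hence $z=\bar z$ on $[0,T]$.

On that event $\vartheta_T$ coincides with a centered Gaussian variable of variance
\[
\frac1T\int_0^T\Big(\int_0^s\beta\Big)^2ds\ge\frac n{128},
\]
because $\int_0^s\beta\ge\sqrt n/8$ for $s\ge T/2$. Consider the set of paths with $y_0=1$ and $\inf_t|y_t|\ge1/2$, which carries $P^x$. On this set let $F$ be the value at time $T$ of the continuous argument of $y$ that starts from $0$, truncated at $\pm\sqrt n$. Then $\Var(F)\ge c'n$ for a universal $c'>0$ and all large $n$.

If two such paths are at distance $d\le1/4$, their values of $F$ differ by at most $4d$. For arbitrary $d$ they therefore differ by at most $4d+32\sqrt n\,d^2$. For small $s>0$ let $Q=(1+s(F-\E F))P^x$, so that $H(Q|P^x)\le s^2\Var(F)$. Then
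\[
s\Var(F)=\int F\,dQ-\int F\,dP^x\le4W_2(Q,P^x)+32\sqrt n\,W_2(Q,P^x)^2 .
\]
Applying $\TT(C)$ and letting $s\to0$ gives $\Var(F)\le32C$.
\end{proof}

\subsection{The log-Sobolev inequality is not uniform}

For $a>0$ consider the scalar equation
\begin{equation}\label{scalar}
dX_t=-(X_t^3+a)\,dt+dW_t,\qquad X_0=0 .
\end{equation}
It satisfies our hypotheses with $b=1$ and $\varphi(r)=r^3/4$. By Theorem \ref{main}, its law satisfies $\TT(K)$ for all $a$ and $T$. For a function $F$ on $C([0,T];\R)$, let $|\nabla F|$ denote its local Lipschitz constant for the uniform metric.

\begin{proposition}\label{noLSI}
Fix $T$. Suppose that, for every $a>0$, the law of \eqref{scalar} satisfies $\Ent(F^2)\le2C\,\E|\nabla F|^2$ for all bounded Lipschitz $F$. Then $C\ge T/200$.
\end{proposition}

\begin{proof}
Let $\pi(r)=\PP(\|X\|_\infty\le r)$. By the formulas of Girsanov and It\^o, the law of $X$ on $\{\|w\|_\infty\le1\}$ has density
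\[
\exp\Big(-\frac{a^2T}2-aw_T-a\int_0^Tw^3dt+R(w)\Big)
\]
with respect to Wiener measure, where $R$ is bounded and independent of $a$. So for fixed $r\in(0,1]$, as $a\to\infty$,
\begin{equation}\label{ball}
\big|\log\pi(r)+a^2T/2\big|\le a(r+Tr^3)+O(1).
\end{equation}
For $r+\eta\le1$ take $F=\min\{1,(r+\eta-\|w\|_\infty)_+/\eta\}$. By Jensen's inequality, $\Ent(F^2)\ge\pi(r)\log(1/\pi(1))\ge\pi(r)a^2T/4$ for large $a$. Also $\E|\nabla F|^2\le\eta^{-2}\pi(r+\eta)$. Choosing $\eta^2=8eC/(a^2T)$, we get $\pi(r+\eta)\ge e\,\pi(r)$. Iterating from $r$ to $2r\le1$ and using \eqref{ball},
\[
\lfloor r/\eta\rfloor\le a(3r+9Tr^3)+O(1).
\]
Divide by $ar$, let $a\to\infty$, and then let $r\to0$. This gives $T/(8eC)\le9$.
\end{proof}

\begin{remark}
Lipschitz images of Gaussian measures satisfy the log-Sobolev inequality. So Theorem \ref{main} cannot be obtained by writing $P^x$ as such an image with a Lipschitz constant depending only on $b$ and $\varphi$. We do not know whether the invariant measure in Corollary \ref{cor} always satisfies a log-Sobolev inequality. We also leave open the optimality of \eqref{dini}, the exact power of the logarithm in Theorem \ref{main}(iii), and the case of multiplicative noise.
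\end{remark}

\subsection{Examples}

Let $\Lambda\subset\R^d$ be a bounded open set. In each example $\eta>0$ is a constant with $\|v\|_V\ge\eta\|v\|_H$, and $B$ is any Hilbert--Schmidt operator with values in $H$. For instance, $B$ may have rank one or act only in a small part of $\Lambda$. Conditions {\bf (H1)}, {\bf (H3)} and {\bf (H4)} are verified in \cite[Section 4.1]{PR}.

\begin{example}[Stochastic porous media equation]
Let $m>1$, $V=L^{m+1}(\Lambda)$ and $H=H^{-1}(\Lambda)$. With Dirichlet boundary conditions, consider
\[
dX_t=\Delta\big(|X_t|^{m-1}X_t\big)\,dt+B\,dW_t .
\]
Since $(|r|^{m-1}r-|s|^{m-1}s)(r-s)\ge2^{1-m}|r-s|^{m+1}$, condition \eqref{power} holds with $\delta=2^{1-m}\eta^{m+1}$. The path law on any time interval and the invariant measure both satisfy $\TT(C)$ with
\[
C=K'_m\,\eta^{-2}\,b^{4/(m+1)},
\]
where $K'_m$ depends only on $m$.
\end{example}

\begin{example}[Stochastic $p$-Laplace equation]
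Let $p>2$, $V=W_0^{1,p}(\Lambda)$ with the norm $\|\nabla v\|_{L^p}$, and $H=L^2(\Lambda)$. Consider
\[
dX_t=\operatorname{div}\big(|\nabla X_t|^{p-2}\nabla X_t\big)\,dt+B\,dW_t .
\]
Condition \eqref{power} holds with $m=p-1$ and $\delta=2^{2-p}\eta^p$. The same conclusions hold with $C=K'_{p-1}\,\eta^{-2}\,b^{4/p}$.
\end{example}

\begin{example}[Diffusion above a threshold]
In the first example replace $|r|^{m-1}r$ by $\Psi(r)=\operatorname{sgn}(r)(|r|-1)_+^m$. Now there is no diffusion where $|X|<1$. We have
\[
(\Psi(r)-\Psi(s))(r-s)\ge2^{1-m}(|r-s|-2)_+^{m+1},
\]
so {\bf (H2)} holds with $\varphi(r)=2^{1-m}r^{-1}\big(\eta r-2|\Lambda|^{1/(m+1)}\big)_+^{m+1}$. Theorem \ref{main}(iii) gives $P^x\in\TT(C)$ with $C=O(\log^2T)$ as $T\to\infty$, uniformly in $x$.
\end{example}

\end{document}
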